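\documentclass[prl,aps,onecolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma*}{Lemma}
\def\Tr{\operatorname{Tr}}
\def\id{\mathsf{id}}
\def\mA{\mathcal{A}}
\def\mE{\mathcal{E}}
\def\mR{\mathcal{R}}
\def\mS{\mathcal{S}}
\def\eps{\varepsilon}
\def\FCP{F_{\mathrm{CP}}}

\begin{document}

\title{On almost positive reduced dynamics that are far from completely positive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a family of correlated system-environment states has positive reduced dynamics under every joint isometry, then its reduced dynamics are known to be completely positive. We show that this implication has no dimension-independent approximate version. For a system of large even dimension $d$ and a one-qubit environment, we construct a family on which positive maps reproduce every joint evolution up to trace distance $O(\ln\ln d/\ln d)$. Yet, for a swap of two qubits, no channel has worst-case fidelity above $1/4+o(1)$, and $1/4$ is already guaranteed by replacing the environment with white noise. The error still tends to zero if the maps must be $k$-positive with $k=d^{o(1)}$. For an environment whose dimension $b$ divides $d$, with $\ln\ln d\ll\ln b\ll\ln d$, we find the sharp threshold: the least error of positive maps that is compatible with channel fidelity at most $2/b^2$ is $(2+o(1))\ln b/\ln d$.
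\end{abstract}

\maketitle

A linear map that describes the evolution of a quantum system should send states to states. One usually asks for more, namely that the map be completely positive (CP), and this is automatic when the environment starts in a fixed state uncorrelated with the system. With initial correlations, neither property is guaranteed~\cite{pechukas,alicki,dsl}.

Buscemi~\cite{buscemi} characterized the correlations that give CP reduced dynamics under every joint evolution. They are the ones that can be steered from a short quantum Markov chain, that is, from a tripartite state for which no evolution increases the mutual information between the system and a reference. Lu~\cite{lu} described the structure of the resulting families.

This characterization has since been improved in two directions. First, it tolerates errors. Using the Fawzi--Renner theorem~\cite{fr}, Buscemi, Das, and Wilde~\cite{bdw} showed that if the mutual information can increase only slightly, then the reduced dynamics are nearly CP, with a bound that involves no dimension. Second, complete positivity need not be assumed. Relative entropy is monotone under positive trace-preserving maps~\cite{mhr}, and Sargolzahi~\cite{sargolzahi} deduced that a positive map which rebuilds the environment from the system can always be replaced by a CP one. Jen\v{c}ov\'a~\cite{jencova} showed that even the preservation of all binary hypothesis tests is enough, and gave an approximate version for pairs of states at bounded Hilbert projective distance. Sufficiency for positive maps is studied further in Ref.~\cite{vlw}.

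Can the two improvements be combined? That is, if positive maps describe all reduced dynamics up to a small error, do CP maps also describe them up to a small error, whatever the dimensions? We show that they do not. The best CP description can be asymptotically as poor as the dimension of the environment allows. To our knowledge, no such separation between approximate positive and approximate CP recovery was known.

We work in the following framework.
\begin{enumerate}
\item The initial state $\omega_{QE}$ of a system $Q$ and its environment $E$ belongs to a fixed family $\mS$. We write $d=\dim Q$ and $b=\dim E$.

\item As in Ref.~\cite{buscemi}, a joint evolution is an isometry $V:QE\to Q'E'$. The final state of the system is $\Lambda_V(\omega):=\Tr_{E'}[V\omega V^\dag]$.

\item We let $\eps_k(\mS)$ be the least $\eps$ such that every $V$ admits a $k$-positive trace-preserving map that sends $\omega_Q$ to within trace distance $\eps$ of $\Lambda_V(\omega)$, for all $\omega\in\mS$.

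\item We let $\FCP(\mS)$ be the largest $f$ such that every $V$ admits a channel that sends $\omega_Q$ to a state having fidelity at least $f$ with $\Lambda_V(\omega)$, for all $\omega\in\mS$.
\end{enumerate}

Condition (b) in Theorem~2 of Ref.~\cite{buscemi} reads $\FCP(\mS)=1$, and Ref.~\cite{sargolzahi} shows that it follows from $\eps_1(\mS)=0$. Our main result is a family for which $\eps_k(\mS)$ is small while $\FCP(\mS)$ is close to $b^{-2}$, its least possible value. The evolution that defeats all channels is a unitary that leaves both dimensions unchanged. We then give a converse, which shows that the construction is asymptotically optimal in a range of environment sizes, and we finish with four examples.

\medskip

\textit{Useful facts.}---All Hilbert spaces are finite dimensional and all logarithms are natural. The trace distance is $\frac12\|\rho-\sigma\|_1$, the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\|\cdot\|$ is the operator norm. A linear map $\mA$ is $k$-positive if $\id_k\otimes\mA$ is positive. A channel is a CP trace-preserving map. Maps are always defined, and required to be positive, on the whole matrix algebra. A $k$-positive map whose output system has dimension at most $k$ is CP~\cite{choi}.

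In items 3 and 4 above, the hardest evolution is the one with $Q'=QE$. Indeed, a map $\mA:Q\to QE$ for this evolution, called an \emph{assignment map}, yields the map $\Lambda_V\circ\mA$ for every other one.

The simplest assignment appends white noise. Averaging over the $b^2$ Weyl unitaries of $E$ shows that $\omega_Q\otimes I_E/b\ge b^{-2}\omega_{QE}$. Hence every family satisfies
\begin{equation}\label{eq:trivial}
\FCP(\mS)\ge b^{-2}.
\end{equation}

\medskip

\textit{Assuming positivity up to an error.}---Given states $\omega^1,\dots,\omega^M$ of $QE$, consider the tripartite configuration
\begin{equation}\label{eq:config}
\rho_{RQE}=\frac1M\sum_{x=1}^M|x\rangle\langle x|_R\otimes\omega^x_{QE}.
\end{equation}
The family that can be steered from $R$ is the convex hull of the $\omega^x$. It is a polytope, and so is post-selected in the sense of Ref.~\cite{buscemi}. The following theorem, proved in the Supplemental Material, thus applies to both the tripartite and the bipartite formulation of that paper.

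\begin{theorem}\label{theo:main}
There is an absolute constant $d_0$ with the following property. Let $b\ge2$ and $k\ge1$ be integers, and let $d\ge d_0$ be a multiple of $b$. Put
\[
m=\max\{k,\lceil\ln d\rceil\},\qquad r=b^2m^{14},
\]
and assume that $d\ge r^4$. Write $Q=Q_1Q_2$ with $Q_2\cong E$, and let $U$ be the unitary that swaps $Q_2$ and $E$. Then there are $M\le d$ states $\omega^x_{QE}$, with convex hull $\mS$ and configuration~(\ref{eq:config}), such that:
\begin{enumerate}[label=\emph{(\alph*)}]
\item The reduced dynamics are almost $k$-positive:
\[
\eps_k(\mS)\le\frac{\ln r}{\ln d-3\ln r}+\frac1m.
\]
\item For every channel $\mE:Q\to Q$,
\[
F\big((\id_R\otimes\Lambda_U)(\rho_{RQE}),\,(\id_R\otimes\mE)(\rho_{RQ})\big)\le\Big(1+\frac1m\Big)b^{-2}.
\]
The same bound holds for $F(\Lambda_U(\omega^x),\mE(\omega^x_Q))$ for at least one $x$. In both cases the trace distance is at least $1-(1+1/m)b^{-2}$. In particular, $\FCP(\mS)\le(1+1/m)b^{-2}$.
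\end{enumerate}
\end{theorem}

Each $\omega^x$ is a uniform mixture of $\ell\approx\ln d/\ln r$ independent random states $\tau_{x,1},\dots,\tau_{x,\ell}$, of ranks $r,r^2,\dots,r^\ell$. There are too many labels for a measurement on $Q$ to identify $x$. Nevertheless, the traceless parts of the marginals $\Tr_E\tau_{x,i}$ are almost orthogonal, so a \emph{linear} map can send each marginal close to the next joint state $\tau_{x,i+1}$. The main step is to show that this map becomes $k$-positive when a little white noise is added. It restores the environment while shifting $i$ by one, and the shift changes the mixture by at most $1/\ell$.

Hiding a cost by shifting a long uniform ladder is the idea behind entanglement embezzlement~\cite{vdh,ltw}. Random matrices were used to build $k$-positive maps, for entanglement detection, by Collins, Hayden, and Nechita~\cite{chn}. Our proof of positivity treats heavy and light terms separately, in the spirit of the Kahn--Szemer\'edi argument for random graphs~\cite{fks}.

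The next theorem limits what any construction can achieve. It is a short consequence of known results on relative entropy~\cite{mhr,junge} and on the continuity of the Holevo quantity~\cite{winter,shirokov}. We include it, with a proof in the Supplemental Material, to measure the sharpness of Theorem~\ref{theo:main}.

\begin{theorem}\label{theo:converse}
Let $\mS$ be any family of states of $QE$, and let $\eps=\eps_1(\mS)$. Then
\[
\FCP(\mS)\ge(db)^{-\eps}e^{-g(\eps)},
\]
where $g(\eps):=(1+\eps)\ln(1+\eps)-\eps\ln\eps\le2\ln2$.
\end{theorem}

\medskip

\textit{First example: a one-qubit environment.}---Take $b=2$, $k\le\ln d$, and $d$ large and even. Theorem~\ref{theo:main} gives
\[
\eps_k(\mS)=O\Big(\frac{\ln\ln d}{\ln d}\Big),\qquad \FCP(\mS)\le\frac14+o(1).
\]
When $E$ is swapped with one qubit of $Q$, every channel errs by at least $3/4-o(1)$ in trace distance on some state of the family. The error $\eps_k(\mS)$ still tends to zero for any $k=d^{o(1)}$. So no bound on the CP error can depend only on $\eps_k$, $k$, and $b$, and vanish with $\eps_k$.

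Conversely, by Theorem~\ref{theo:converse}, every family with $b=2$ and $\FCP\le1/2$ has $\eps_1\ge(\ln2-o(1))/\ln d$. The displayed rate is therefore optimal up to a factor of order $\ln\ln d$. We do not know whether that factor can be removed for fixed $b$.

\medskip

\textit{Second example: the sharp threshold for larger environments.}---Let $\eps^*(d,b,k)$ be the infimum of $\eps_k(\mS)$ over the families with $\FCP(\mS)\le2b^{-2}$. For these families, channels improve on~(\ref{eq:trivial}) by at most a factor of two. Let $d\to\infty$ with $b$ dividing $d$, and suppose that
\[
\ln(k\ln d)=o(\ln b),\qquad \ln b=o(\ln d).
\]
Then
\begin{equation}\label{eq:sharp}
\eps^*(d,b,k)=(2+o(1))\,\frac{\ln b}{\ln d}.
\end{equation}
The upper bound is Theorem~\ref{theo:main}, because $\ln r=(2+o(1))\ln b$ and $1/m\le1/\ln d$. For the lower bound, Theorem~\ref{theo:converse} gives $\eps_k\ge\eps_1\ge(2\ln b-3\ln2)/\ln(db)$. In particular, the exponent $\eps$ of $db$ in Theorem~\ref{theo:converse} cannot be replaced by $c\eps$ for any constant $c<1$.

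\medskip

\textit{Third example: backflow of distinguishability.}---Backflow of information is often measured by the trace distance~\cite{blp} or by a guessing probability. Take the family of Theorem~\ref{theo:main}, and write $\eps=\eps_k(\mS)$. The adjoint of a positive trace-preserving map sends measurements to measurements. Hence, for any ensemble drawn from $\mS$, no joint evolution raises the optimal guessing probability on the system by more than $\eps$. Likewise, none raises the trace distance between two reduced states by more than $2\eps$. Moreover, every evolution with $\dim Q'\le k$ is reproduced within $\eps$ by a channel. All these tests are nearly passed, although no channel comes close to describing the swap.

\medskip

\textit{Fourth example: backflow of mutual information.}---The entropic criterion of Ref.~\cite{buscemi} does detect the failure. By Ref.~\cite{fr}, some channel $\mR:Q\to QE$ satisfies
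\[
I(R;E|Q)_\rho\ge-\ln F\big(\rho_{RQE},(\id_R\otimes\mR)(\rho_{RQ})\big).
\]
Applying Theorem~\ref{theo:main}(b) to $\Lambda_U\circ\mR$ and using the monotonicity of fidelity gives
\[
I(R;E|Q)_\rho\ge2\ln b-\frac1m.
\]
This is within $1/m$ of the largest possible value. Sutter and Renner~\cite{sr} showed that a large conditional mutual information can coexist with good recovery by a channel. Here it coexists with good recovery by a $k$-positive map, while every channel fails. Thus the entropic hypothesis in the dimension-free theorem of Ref.~\cite{bdw} cannot be replaced by approximate positivity, even though the exact versions of the two hypotheses are equivalent for configurations of the form~(\ref{eq:config}).

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{Supplemental Material}\end{center}

We write $N=db$. The letter $C$ denotes an absolute constant, which may change from line to line. Since $m\ge\ln d_0$, a large choice of $d_0$ makes $m$ larger than any prescribed absolute constant.

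We use three standard estimates. Let $z_1,z_2,\dots$ be independent and uniform in $\{\pm1\}^n$, and let $c$ be a finite real sequence. For a unit vector $h\in\mathbb R^n$, the variables $\langle h,z_j\rangle^2-1$ are centered, and their subexponential norms are bounded by an absolute constant. Bernstein's inequality~\cite[Theorem~2.8.2]{vershynin} gives, for $s>0$,
\begin{equation}\label{eq:scalar}
\Pr\Big[\Big|\sum_jc_j\big(\langle h,z_j\rangle^2-1\big)\Big|>C\big(\sqrt s\,\|c\|_2+s\|c\|_\infty\big)\Big]\le2e^{-s}.
\end{equation}
The unit sphere has a $1/4$-net of at most $9^n$ points. The norm of a real symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Taking $s=6n$, we get
\begin{equation}\label{eq:matrix}
\Pr\Big[\Big\|\sum_jc_j(z_jz_j^T-I)\Big\|>C\big(\sqrt n\,\|c\|_2+n\|c\|_\infty\big)\Big]\le2e^{-3n}.
\end{equation}
Finally, let $Z_x$ be independent $D\times D$ random matrices with $0\le Z_x\le BI$ and $\|\sum_x\mathbb EZ_x\|\le\mu$. The matrix Chernoff bound~\cite[Theorem~1.1]{tropp} gives, for $0<\delta\le1$,
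\begin{equation}\label{eq:chernoff}
\Pr\Big[\Big\|\sum_xZ_x\Big\|\ge(1+\delta)\mu\Big]\le D\,e^{-\delta^2\mu/(3B)}.
\end{equation}
(To reduce to the case $\|\sum_x\mathbb EZ_x\|=\mu$, add deterministic multiples of $I$ to the sum.)

\section{Proof of Theorem~\ref{theo:main}}

\textit{The states.}---Set
\[
\ell=\lfloor\ln d/\ln r\rfloor-2\ge2,\qquad M=\lfloor d/\ell\rfloor\ge\frac d{2\ell}.
\]
A \emph{block} is a pair $p=(x,i)$, with label $1\le x\le M$ and level $1\le i\le\ell$. There are at most $d$ blocks. For $i<\ell$ we write $p^+=(x,i+1)$. Sums that involve $p^+$ run only over blocks of level less than $\ell$.

Fix a product basis of $Q_1Q_2E$. For each block $p=(x,i)$, draw $r^i$ vectors $z\in\{\pm1\}^N$, with all signs independent and uniform. Define the states
\begin{equation}\label{eq:states}
\tau_p=\frac1{Nr^i}\sum_{z\in p}zz^T,\qquad
\omega^x=\frac1\ell\sum_{i=1}^\ell\tau_{x,i}.
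\end{equation}
Fixing the index of $E$ cuts each $z$ into $b$ independent \emph{slices} $y\in\{\pm1\}^d$. Block $p$ has $n_p=br^i$ slices. Put
\begin{align*}
T_p&=\frac1d\sum_{y\in p}yy^T,& a_p&=\frac{n_p}d,& X_p&=T_p-a_pI_Q,\\
&&w_p&=\frac{r^i}N,& Y_p&=N\tau_p-I_{QE}.
\end{align*}
All these matrices are real symmetric. We have $\Tr_E\tau_p=T_p/n_p$, $\Tr Y_p=0$, and $Y_p\ge-I$. Let $T'_p$ be defined like $T_p$, with $Uz$ in place of $z$, so that $\Lambda_U(\tau_p)=T'_p/n_p$. Write $T_x=\sum_iT_{x,i}$ and $T'_x=\sum_iT'_{x,i}$.

Since $r=b^2m^{14}$ and $r^{\ell+2}\le d$,
\begin{equation}\label{eq:parameters}
w_{p^+}=m^{14}a_p,\qquad \ln d\le n_p\le d,\qquad
\sum_{i=1}^\ell a_{x,i}\le\frac{2br^\ell}d\le\frac1r.
\end{equation}

\begin{lemma*}
If $d_0$ is large enough, the signs can be chosen so that all of the following hold.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For all complex coefficients $c_p$,
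\[
\Big\|\sum_pc_pX_p\Big\|\le C\Big[\Big(\sum_pa_p|c_p|^2\Big)^{1/2}+\max_p|c_p|\Big].
\]
\item For all complex coefficients $c_p$,
\[
\Big\|\sum_pc_pw_pY_p\Big\|\le C\Big[\Big(\sum_pw_p|c_p|^2\Big)^{1/2}+\max_p|c_p|\Big].
\]
\item For every set $H$ of blocks with $a_H:=\sum_{p\in H}a_p\le1$, the nonzero eigenvalues of $\sum_{p\in H}T_p$ and of $\sum_{p\in H}T'_p$ lie within $C\sqrt{a_H}$ of $1$.
\item For all blocks $p$ and $q$,
\[
\big|\Tr[X_p\Tr_E\tau_q]-\delta_{pq}\big|\le C\sqrt{\frac{a_p\ln d}d}.
\]
\item $\displaystyle\Big\|\frac dM\sum_x\omega^x_Q\otimes T'_x\Big\|\le(1+Cm^{-2})\,b^{-2}$.
\end{enumerate}
\end{lemma*}

\begin{proof}
We show that each property fails with probability tending to zero as $d\to\infty$, uniformly in $b$ and $k$.

(i) We have $X_p=d^{-1}\sum_{y\in p}(yy^T-I)$. For fixed real $c$, the claim is~(\ref{eq:matrix}) with $n=d$, and it fails with probability at most $2e^{-3d}$. The expression in square brackets is a norm on a real space of dimension at most $d$. Its unit ball has a $1/2$-net of at most $5^d$ points. The bound holds on the whole net except with probability $2\cdot5^de^{-3d}$, and by linearity it then holds for all real $c$ with twice the constant. Splitting into real and imaginary parts gives the complex case.

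(ii) Since $w_pY_p=N^{-1}\sum_{z\in p}(zz^T-I)$, the same argument applies with $n=N\ge d$.

(iii) Let $H$ be nonempty, and let $A$ be the matrix whose columns are its $n_H=da_H$ slices. Then $\sum_{p\in H}T_p=AA^T/d$ has the same nonzero eigenvalues as $A^TA/d$. Apply~(\ref{eq:matrix}) to the $d$ rows of $A$, with $n=n_H$ and $c_j=1/d$. This gives
\[
\|A^TA/d-I\|\le C(\sqrt{a_H}+a_H),
\]
except with probability $2e^{-3n_H}\le2d^{-3|H|}$. There are at most $d^t$ sets of size $t$, so the total failure probability is at most $4/d^2$. The same holds for $T'_p$, because $U$ only permutes coordinates.

(iv) The trace is the average, over the slices $y$ of $q$, of
\[
h^TX_ph=\frac1d\sum_{y'\in p}\big(\langle h,y'\rangle^2-1\big),\qquad h=y/\sqrt d.
\]
If $p=q$, the slice $y$ itself contributes $1-1/d$. All other slices are independent of $y$. By~(\ref{eq:scalar}) with $s=5\ln d\le5n_p$, their total contribution has modulus at most $C\sqrt{n_p\ln d}/d$, except with probability $2d^{-5}$. There are at most $d^3$ pairs $(y,p)$.

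(v) Put $Z_x=d\,\omega^x_Q\otimes T'_x$. List the vectors with label $x$ as $z_j$, and write $\omega^x=N^{-1}\sum_j\nu_jz_jz_j^T$, where the $\nu_j$ are fixed weights that sum to one. Then
\[
Z_x=\frac1N\sum_{j,j'}\nu_j\,\Tr_E[z_jz_j^T]\otimes\Lambda_U(z_{j'}z_{j'}^T).
\]
A term with $j\ne j'$ has expectation $\nu_j(b/d)I$. By~(\ref{eq:parameters}), these expectations sum to at most $I/r$.

For $j=j'$, let $|\Omega\rangle=\sum_u|uu\rangle$, and let $\mathsf F$ exchange the two copies of $QE$. The fourth moments of random signs give
\[
\mathbb E[zz^T\otimes zz^T]=I+\mathsf F+|\Omega\rangle\langle\Omega|-2\sum_u|uu\rangle\langle uu|\le2I+|\Omega\rangle\langle\Omega|.
\]
The map $\Tr_E\otimes\Lambda_U$ traces out $E$ in the first copy and $Q_2$ in the second. It sends $2I$ to $2b^2I$. It sends $|\Omega\rangle\langle\Omega|$ to the analogous operator on the two copies of $Q_1$, tensored with identities, which has norm $d/b$. Therefore
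\[
\|\mathbb EZ_x\|\le\frac1r+\frac{2b^2+d/b}N\le b^{-2}+\frac2r=(1+2m^{-14})\,b^{-2}.
\]

Let $\widetilde Z_x=Z_x$ if $\|T_x\|\le2$ and $\|T'_x\|\le2$, and let $\widetilde Z_x=0$ otherwise. These matrices are independent, and $\mathbb E\widetilde Z_x\le\mathbb EZ_x$. Since $\omega^x_Q\le T_x/(\ell br)$, their norms are at most $B=4d/(\ell br)$. With $\mu=M(b^{-2}+2/r)$ we have
\[
\frac\mu B\ge\frac r{8b}\ge\frac{m^{14}}4.
\]
By~(\ref{eq:chernoff}) with $\delta=m^{-2}$, the bound in (v) holds for $M^{-1}\sum_x\widetilde Z_x$ except with probability $d^2e^{-m^{10}/12}$. This tends to zero because $m\ge\ln d$. Finally, when (iii) holds, (\ref{eq:parameters}) shows that $\widetilde Z_x=Z_x$ for all $x$.
\end{proof}

Fix signs as in the lemma. The rest of the proof is deterministic.

\medskip

\textit{The assignment map.}---Put $\lambda=1-\frac1{2m}$, and define $\mA:Q\to QE$ by
\begin{equation}\label{eq:assignment}
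\mA(Z)=\frac1N\Big(\Tr[Z]\,I+\lambda\sum_p\Tr[X_pZ]\,Y_{p^+}\Big).
\end{equation}
This map preserves the trace, because each $Y_p$ is traceless.

\medskip

\textit{The map is $k$-positive.}---Every vector in $\mathbb C^k\otimes\mathbb C^N$ lies in the range of $I\otimes W$ for some isometry $W:\mathbb C^k\to\mathbb C^N$. So it suffices to show that $Z\mapsto W^\dag\mA(Z)W$ is CP for every such $W$. Fix $W$, and put
\[
G_p=W^\dag Y_{p^+}W\ge-I_k.
\]
Since $X_p^T=X_p$, Choi's criterion~\cite{choi} reduces the claim to
\begin{equation}\label{eq:choi}
I+\lambda\sum_pX_p\otimes G_p\ge0.
\end{equation}

We first show that few of the $G_p$ can be large. Let $\varphi(t)=\min\{t,t^2\}$. Fix a matrix position, let $v_p$ be the entry of $G_p$ in that position, and put $s=\sum_pw_{p^+}\varphi(|v_p|)$. Apply (ii) with
\[
c_{p^+}=\frac{\overline{v_p}}{\max\{1,|v_p|\}},
\]
and with zero coefficients on the first level. The chosen entry of $W^\dag(\sum_qc_qw_qY_q)W$ equals $s$. Also $\sum_qw_q|c_q|^2\le s$ and $|c_q|\le1$. Hence $s\le C(\sqrt s+1)$, so $s$ is bounded by an absolute constant.

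The norm of $G_p$ is at most $k$ times the largest modulus of its $k^2$ entries. The function $\varphi$ is increasing and satisfies $\varphi(kt)\le k^2\varphi(t)$. Summing over positions and using~(\ref{eq:parameters}), we obtain
\begin{equation}\label{eq:budget}
\sum_pa_p\,\varphi(\|G_p\|)\le Ck^4m^{-14}\le Cm^{-10}.
\end{equation}
Call $p$ \emph{heavy} if $\|G_p\|>m^{-3}$, and \emph{light} otherwise. Let $H$ be the set of heavy blocks.

For $t>m^{-3}$ we have $\varphi(t)\ge m^{-3}t\ge m^{-6}$. Thus~(\ref{eq:budget}) gives
\[
a_H\le Cm^{-4},\qquad \sum_{p\in H}a_p\|G_p\|\le Cm^{-7}.
\]
Since $T_p\ge0$ and $G_p\ge-I$, we have $T_p\otimes G_p\ge-T_p\otimes I$. By (iii),
\begin{equation}\label{eq:heavy}
\sum_{p\in H}X_p\otimes G_p
\ge-\Big(\Big\|\sum_{p\in H}T_p\Big\|+\sum_{p\in H}a_p\|G_p\|\Big)I
\ge-(1+Cm^{-2})I.
\end{equation}

For the light blocks, (\ref{eq:budget}) gives $\sum_{p\notin H}a_p\|G_p\|^2\le Cm^{-10}$. View $\sum_{p\notin H}X_p\otimes G_p$ as a $k\times k$ matrix whose entries are operators on $Q$. By (i), each entry has norm at most $C(m^{-5}+m^{-3})$. Hence
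\begin{equation}\label{eq:light}
\Big\|\sum_{p\notin H}X_p\otimes G_p\Big\|\le Ckm^{-3}\le Cm^{-2}.
\end{equation}
For large $m$, (\ref{eq:heavy}) and~(\ref{eq:light}) give
\[
\sum_pX_p\otimes G_p\ge-\Big(1+\frac1{2m}\Big)I.
\]
As $\lambda(1+\frac1{2m})<1$, this proves~(\ref{eq:choi}).

\medskip

\textit{Proof of (a).}---Fix a block $q$ of level less than $\ell$, and put $\Delta_p=\Tr[X_p\Tr_E\tau_q]-\delta_{pq}$. By~(\ref{eq:assignment}),
\begin{equation}\label{eq:action}
\mA(\Tr_E\tau_q)=\lambda\tau_{q^+}+(1-\lambda)\frac IN+\frac\lambda N\sum_p\Delta_pY_{p^+}.
\end{equation}
The trace norm of the last term is at most $\|\sum_p\Delta_pY_{p^+}\|$. We bound this by (ii), with $c_{p^+}=\Delta_p/w_{p^+}$. There are at most $d$ blocks, so (iv) and~(\ref{eq:parameters}) give
\begin{align*}
\sum_pw_{p^+}|c_{p^+}|^2&=m^{-14}\sum_p\frac{\Delta_p^2}{a_p}\le Cm^{-14}\ln d\le Cm^{-13},\\
|c_{p^+}|&\le Cm^{-14}\sqrt{\frac{\ln d}{n_p}}\le Cm^{-14}.
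\end{align*}
The last term of~(\ref{eq:action}) therefore has trace norm at most $Cm^{-6}$, and
\[
\tfrac12\|\mA(\Tr_E\tau_q)-\tau_{q^+}\|_1\le\frac1{2m}+Cm^{-6}\le\frac1m.
\]
Now write
\[
\mA(\omega^x_Q)-\omega^x
=\frac1\ell\sum_{i<\ell}\big[\mA(\Tr_E\tau_{x,i})-\tau_{x,i+1}\big]
+\frac1\ell\big[\mA(\Tr_E\tau_{x,\ell})-\tau_{x,1}\big].
\]
The last bracket is a difference of two states. Hence
\[
\tfrac12\|\mA(\omega^x_Q)-\omega^x\|_1\le\frac1m+\frac1\ell.
\]
By convexity this bound holds throughout $\mS$. Since $\ell\ge\ln d/\ln r-3$, part (a) follows.

\medskip

\textit{Proof of (b).}---Let $\Pi_x$ be the projector onto the support of $\Lambda_U(\omega^x)$, which is also the support of $T'_x$. By (iii) and~(\ref{eq:parameters}),
\[
\Pi_x\le(1+Cr^{-1/2})\,T'_x.
\]
Let $\mE:Q\to Q$ be a channel, with Choi matrix $J=\sum_{u,v}|u\rangle\langle v|\otimes\mE(|u\rangle\langle v|)$. Then $J\ge0$ and $\Tr J=d$. Since $\omega^x_Q$ is real symmetric,
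\[
\frac1M\sum_x\Tr[T'_x\,\mE(\omega^x_Q)]
=\Tr\Big[J\,\frac1M\sum_x\omega^x_Q\otimes T'_x\Big]
\le\Big\|\frac dM\sum_x\omega^x_Q\otimes T'_x\Big\|.
\]
Together with (v), this gives, for large $m$,
\begin{equation}\label{eq:test}
\frac1M\sum_x\Tr[\Pi_x\,\mE(\omega^x_Q)]\le(1+Cm^{-2})\,b^{-2}\le\Big(1+\frac1m\Big)b^{-2}.
\end{equation}

If a test accepts one state with certainty and another with probability $t$, then their fidelity is at most $t$ and their trace distance is at least $1-t$. Applying this to the test $\sum_x|x\rangle\langle x|\otimes\Pi_x$ proves the claims for the configuration~(\ref{eq:config}). Applying it to $\Pi_x$, for a label whose term in~(\ref{eq:test}) is at most the average, proves the remaining claims. \qed

\section{Proof of Theorem~\ref{theo:converse}}

We use two results on the relative entropy $D(\rho\|\sigma)$. First, it does not increase under positive trace-preserving maps~\cite{mhr}. Second, for every state $\sigma_{QE}$ there is a channel $\mR:Q\to QE$ such that
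\begin{equation}\label{eq:recovery}
D(\omega_{QE}\|\sigma_{QE})-D(\omega_Q\|\sigma_Q)\ge-\ln F(\omega_{QE},\mR(\omega_Q))
\end{equation}
for all states $\omega_{QE}$ supported within the support of $\sigma_{QE}$~\cite{junge}.

Let $\mA$ be a positive trace-preserving assignment map with error at most $\eps$ on $\mS$. Fix finitely many states $\omega^x\in\mS$ and probabilities $p_x$. For states $\alpha^x$ with average $\bar\alpha=\sum_xp_x\alpha^x$, write
\[
\chi(\alpha)=\sum_xp_xD(\alpha^x\|\bar\alpha)=S(\bar\alpha)-\sum_xp_xS(\alpha^x),
\]
where $S$ is the von Neumann entropy. Put $\hat\omega^x=\mA(\omega^x_Q)$. By monotonicity, $\chi(\hat\omega)\le\chi(\omega_Q)$.

We compare $\chi(\omega)$ with $\chi(\hat\omega)$ by the argument of Refs.~\cite{winter,shirokov}. Choose states $\alpha^x$ and $\beta^x$ with $\omega^x-\hat\omega^x=\eps(\alpha^x-\beta^x)$, and set
\[
\gamma^x=\frac{\omega^x+\eps\beta^x}{1+\eps}=\frac{\hat\omega^x+\eps\alpha^x}{1+\eps}.
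\]
Joint convexity of relative entropy gives
\[
(1+\eps)\chi(\gamma)\le\chi(\hat\omega)+\eps\chi(\alpha)\le\chi(\hat\omega)+\eps\ln N.
\]
The entropy of a mixture is at least the average entropy, and exceeds it by at most the entropy of the weights. Hence
\[
(1+\eps)\chi(\gamma)\ge\chi(\omega)+\eps\chi(\beta)-g(\eps)\ge\chi(\omega)-g(\eps).
\]
Combining these inequalities,
\[
\chi(\omega)-\chi(\omega_Q)\le\Delta:=\eps\ln N+g(\eps).
\]
Now average~(\ref{eq:recovery}) with $\sigma=\bar\omega$. By Jensen's inequality, the corresponding channel satisfies
\[
\sum_xp_x\sqrt{F(\omega^x,\mR(\omega^x_Q))}\ge e^{-\Delta/2}.
\]

The left-hand side is continuous, linear in $p$, and concave in $\mR$, and both variables range over compact convex sets. By the minimax theorem, a single channel has fidelity at least $e^{-\Delta}$ on all the chosen states. The set of channels is compact, so the finite intersection property gives a single channel with this fidelity on all of $\mS$. Therefore $\FCP(\mS)\ge e^{-\Delta}$. \qed

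\end{document}
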